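\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.5in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\renewcommand{\phi}{\varphi}
\newcommand{\Rm}{\ensuremath{\boldsymbol{R}_{-1}}}
\newcommand{\standardL}{\ensuremath{[0,1]_{\textnormal{\L}}}}
\newcommand{\langpAb}{\ensuremath{\mathcal{L}_{\mathrm{pAb}}}}
\newcommand{\langMV}{\ensuremath{\mathcal{L}_{\mathrm{MV}}}}

\title{Satisfiability in unbounded {\L}ukasiewicz logic\\ via affine invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The intended semantics of unbounded {\L}ukasiewicz logic is the lattice-ordered group of the reals with a constant for $-1$. Hanikov\'a and Jankovec proved that its existential theory reduces in polynomial time to that of the standard MV-algebra and is NP-complete. We give a short proof of their theorem. Satisfiability is expressed by conditions that are invariant under increasing affine maps, so that any solution, however large, can be moved into the unit interval. The resulting reduction is explicit and has linear size when each variable counts as one symbol. Its correctness requires no bound on satisfying assignments.
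\end{abstract}

\section{Introduction}
\label{s:intro}

Infinite-valued {\L}ukasiewicz logic {\L} is interpreted in the standard MV-algebra $\standardL$, whose operations come from truncating real addition and subtraction to the unit interval \cite{CDM}. Mundici \cite{MundiciSAT} showed that satisfiability of terms in this algebra is NP-complete. The same is known for its whole existential theory \cite{Haehnle,Hanikova}.

Removing the truncation leads to unbounded {\L}ukasiewicz logic {\L}u \cite{CGNS,CJN}. Its semantics is the algebra $\Rm$, the additive lattice-ordered group ($\ell$-group) of the reals with the distinguished element $-1$. For abelian $\ell$-groups without this constant, NP-completeness of the existential theory is due to Weispfenning \cite{Weispfenning}. Hanikov\'a and Jankovec \cite[Theorem 4.6]{HJ} treated $\Rm$ by reducing its existential theory, in polynomial time, to that of $\standardL$.

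Their proof has three parts. A polyhedral argument with Cramer's rule shows that a satisfiable formula of length $N$ has a satisfying assignment bounded by $2^{O(N\log N)}$. An induction on terms, which tracks the range of their values, shows that the $\ell$-group operations can be simulated near $\frac12$. Finally, a chain of halving equations defines in $\standardL$ a scaling factor small enough for the simulation to apply to the bounded assignment.

This paper gives a reduction that needs none of these three parts. The point is that the reduction does not have to know the scaling factor. We represent $0$ and $-1$ by two variables and prescribe only their order, so the existential quantifiers choose both the origin and the scale. The group operations are then described by equations of the form $x+y=z+w$. Such an equation is invariant under increasing affine maps, and two MV-identities express it on the whole of $[0,1]$. Thus there is nothing to estimate. Membership in NP is inherited from $\standardL$, exactly as in \cite{HJ}.

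The ingredients are familiar. Shrinking an assignment into $[0,1]$ by an affine map is the idea of \cite{HJ}. That paper also names subterms by variables, following Tseitin \cite{Tseitin}, and uses variables for the constants, although it forces their values. Trading a constant for a variable of prescribed sign is the usual homogenization of linear programming. The identity $(a\oplus b)+(a\otimes b)=a+b$ is classical and underlies Mundici's good sequences \cite{MundiciAF}, \cite[Chapter 2]{CDM}. Our contribution is the observation that, with the origin and the scale left free, these ingredients suffice.

There is also an indirect route, pointed out in \cite[Section 3]{HJ}: first place the problem in NP, and then appeal to the NP-hardness of the existential theory of $\standardL$. To produce a reduction in that way, one needs both a complexity bound for linear inequalities and an encoding of computations by formulas. The reduction below uses neither.

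Section \ref{s:prelim} fixes notation. Section \ref{s:reduction} contains the reduction and the proof of the theorem. Section \ref{s:self} derives a translation of the existential theory of $\standardL$ into itself. For completeness, the appendix recalls the standard proof that this theory is in NP.

\section{Preliminaries}
\label{s:prelim}

We work with two algebras, in both of which $\land$ and $\lor$ are minimum and maximum.
\begin{itemize}
\item $\Rm$ has domain $\mathbb R$ and interprets the language $\langpAb=\langle +,-,0,-1,\land,\lor\rangle$ in the usual way. Here $-$ is unary and $-1$ is a constant symbol.
\item $\standardL$ has domain $[0,1]$ and interprets the language $\langMV=\langle\oplus,\otimes,\neg,\to,0,1,\land,\lor\rangle$ by
\[
a\oplus b=\min(1,a+b),\qquad a\otimes b=\max(0,a+b-1),
\]
\[
\neg a=1-a,\qquad a\to b=\min(1,1-a+b).
\]
\end{itemize}

An \emph{atom} is an identity $\phi=\psi$ between terms. An \emph{open formula} is any combination of atoms by boolean negation, conjunction and disjunction. In both languages, $\phi\le\psi$ abbreviates $\phi\land\psi=\phi$, and $\phi<\psi$ abbreviates the boolean negation of $\psi\le\phi$. The \emph{size} of a formula is its number of symbols, each variable counting as one.

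The \emph{existential theory} ($\exists$-theory) of an algebra consists of the existential closures of the open formulas satisfiable in it. Its \emph{universal theory} consists of the universal closures of the open formulas true under all assignments. Reductions are many-one.

As in \cite{HJ}, the following known result serves to pass from the reduction to membership in NP. It has no role in the reduction itself.

\begin{fact}[\cite{Haehnle,Hanikova}]
\label{f:np}
The existential theory of $\standardL$ is in \textup{NP}.
\end{fact}

\section{Translating the $\exists$-theory of $\Rm$ into the $\exists$-theory of $\standardL$}
\label{s:reduction}

Let $E(x,y;z,w)$ be the boolean conjunction of the two $\langMV$-atoms
\[
x\oplus y=z\oplus w\qquad\text{and}\qquad x\otimes y=z\otimes w.
\]

\begin{lemma}
\label{l:sum}
For all $a,b,c,d\in[0,1]$, the formula $E(a,b;c,d)$ holds in $\standardL$ if and only if $a+b=c+d$.
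\end{lemma}

\begin{proof}
The numbers $a\oplus b$ and $a\otimes b$ depend only on $a+b$, and their sum is $a+b$.
\end{proof}

Let $\Phi$ be an open $\langpAb$-formula. Let $T$ consist of all subterms occurring in $\Phi$, together with $0$ and $-1$, and take distinct variables $y_\phi$ for $\phi\in T$. Define the open $\langMV$-formula $S(\Phi)$ as the boolean conjunction of the following:
\begin{enumerate}
\item[(1)] the formula $\Phi$ with each atom $\phi=\psi$ replaced by $y_\phi=y_\psi$;
\item[(2)] $y_{-1}<y_0$;
\item[(3)] $y_{\phi\circ\psi}=y_\phi\circ y_\psi$, for each $\phi\circ\psi\in T$ with $\circ\in\{\land,\lor\}$;
\item[(4)] $E(y_\phi,y_\psi;\,y_{\phi+\psi},y_0)$, for each $\phi+\psi\in T$;
\item[(5)] $E(y_\phi,y_{-\phi};\,y_0,y_0)$, for each $-\phi\in T$.
\end{enumerate}

\begin{lemma}
\label{l:main}
An open $\langpAb$-formula $\Phi$ is satisfiable in $\Rm$ if and only if $S(\Phi)$ is satisfiable in $\standardL$.
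\end{lemma}

\begin{proof}
Call a tuple $\langle a_\phi\rangle_{\phi\in T}$ of arbitrary reals a \emph{solution} if it satisfies (1)--(5) with $E(x,y;z,w)$ read as $x+y=z+w$. We make three observations.
\begin{enumerate}
\item[(a)] \emph{$S(\Phi)$ is satisfiable in $\standardL$ if and only if some solution lies in $[0,1]^T$.} Indeed, by Lemma \ref{l:sum} such solutions are precisely its satisfying assignments.

\item[(b)] \emph{$\Phi$ is satisfiable in $\Rm$ if and only if some solution has $a_0=0$ and $a_{-1}=-1$.} For a tuple with these two entries, (2) is true, while (4) and (5) become $a_{\phi+\psi}=a_\phi+a_\psi$ and $a_{-\phi}=-a_\phi$. So (3)--(5) say exactly that each $a_\phi$ is the value of $\phi$ in $\Rm$ under the assignment $x\mapsto a_x$. Then (1) says that this assignment satisfies $\Phi$.

\item[(c)] \emph{A map $t\mapsto\lambda t+\mu$ with $\lambda>0$, applied to all entries, sends solutions to solutions.} It preserves (1)--(3) because it is an automorphism of the ordered set $\mathbb R$. It preserves (4) and (5) because these equations have two summands on each side.
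\end{enumerate}
Since $T$ is finite, any given solution is moved into $[0,1]^T$ by $t\mapsto\frac12+\varepsilon t$ for a small enough $\varepsilon>0$. Also, any given solution is moved to one as in (b) by
\[
t\mapsto\frac{t-a_0}{a_0-a_{-1}},
\]
where the denominator is positive by (2). Hence each side of the lemma is equivalent to the existence of a solution.
\end{proof}

\begin{theorem}
\label{t:main}
The map $S$ is a polynomial-time reduction of the existential theory of $\Rm$ to the existential theory of $\standardL$, and the size of $S(\Phi)$ is linear in that of $\Phi$. The existential theory of $\Rm$ is \textup{NP}-complete.
\end{theorem}

\begin{proof}
Part (1) of $S(\Phi)$ is no longer than $\Phi$, and parts (2)--(5) add at most $2|T|$ atoms of bounded size. All of them can be written down in polynomial time by listing the subterms of $\Phi$. By Lemma \ref{l:main}, $S$ is a reduction, so Fact \ref{f:np} gives membership in NP. For hardness, replace each variable $p_i$ of a classical propositional formula by the atom $x_i=0$. The result is satisfiable in $\Rm$ exactly when the original formula is classically satisfiable.
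\end{proof}

By complementation, the universal theory of $\Rm$ is coNP-complete. By the finite strong completeness of {\L}u \cite{CJN}, a term $\psi$ follows in {\L}u from $\phi_1,\dots,\phi_n$ if and only if every assignment in $\Rm$ that makes all $\phi_i$ nonnegative makes $\psi$ nonnegative. Theoremhood and finite consequence in {\L}u are therefore in coNP.

An example shows what has become of the bound used in \cite{HJ}. If $\Phi$ is the conjunction of $x_0=-1$ and $x_{i+1}=x_i+x_i$ for $0\le i<n$, then $\Phi$ forces $x_n=-2^n$. Accordingly, $S(\Phi)$ forces $0<y_0-y_{-1}\le2^{-n}$, although the reduction never computes this scale. This is made possible by the negated atom (2), which the existential theory allows. The translation of \cite{HJ} adds no negated atom and fixes the scale by equations instead.

\section{Translating the $\exists$-theory of $\standardL$ into itself}
\label{s:self}

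By composing translations in the two directions, \cite[Section 5]{HJ} shows that satisfiability in $\standardL$ can be tested on small intervals containing $\frac12$. The analogous composition with $S$ gives a single translation that works for all nondegenerate intervals.

\begin{corollary}
From an open $\langMV$-formula $\Psi$ one can compute in polynomial time an open $\langMV$-formula $\Psi^*$ with the following property. For all reals $0\le c<d\le1$, the formula $\Psi$ is satisfiable in $\standardL$ if and only if $\Psi^*$ is satisfied in $\standardL$ by an assignment that sends all variables into $[c,d]$.
\end{corollary}

\begin{proof}
Rewrite each MV-operation in $\Psi$ by its definition from Section \ref{s:prelim}, using the term $-(-1)$ for $1$, and add the conjuncts $0\le x$ and $x\le1$ for each variable $x$. (This is a variant of the translation in \cite{CJN}.) No definition repeats an argument, so we obtain an $\langpAb$-formula $\Phi$ of linear size with the same satisfying assignments as $\Psi$. Put $\Psi^*=S(\Phi)$. The proof of Lemma \ref{l:main} applies with $[c,d]$ in place of $[0,1]$ and $\frac{c+d}{2}$ in place of $\frac12$.
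\end{proof}

\appendix

\section{The known upper bound for $\standardL$}

The following argument is standard; compare \cite{FHM,Haehnle,Hanikova}.

\begin{proof}[Proof of Fact \ref{f:np}]
Let $v$ satisfy an open $\langMV$-formula $\Psi$ of size $N$. Each operation of $\standardL$ is an affine function, or the minimum or maximum of two such functions. Take a nonnegative unknown $z_\phi$ for each subterm $\phi$, and require $z_x\le1$ for each variable $x$. For every other subterm $\phi$, equate $z_\phi$ with the affine expression in its immediate subterms that applies under $v$. In the case of a minimum or maximum, add the nonstrict inequality that selects this expression. For each atom $\phi=\psi$, add whichever of $z_\phi<z_\psi$, $z_\phi=z_\psi$, $z_\phi>z_\psi$ holds under $v$. This linear system is solvable, and each of its solutions gives an assignment satisfying $\Psi$.

Multiply all constant terms by a new unknown $u\ge1$, and replace each strict inequality $L>0$ by $L\ge1$. If $z$ solves the old system, then a large multiple of $(z,1)$ solves the new one. If $(z,u)$ solves the new system, then $z/u$ solves the old one. With slack variables, the new system reads $Aw=b$, $w\ge0$, with $O(N)$ rows and columns and with integer entries bounded by an absolute constant.

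Choose a solution $w$ of minimal support. The columns of $A$ in this support are linearly independent, since otherwise moving $w$ along a linear dependence would give a nonnegative solution of smaller support. By Cramer's rule, the nonzero entries of $w$ are, up to sign, quotients of minors of $(A\mid b)$ with a common denominator. These minors have $O(N\log N)$ bits. So $\Psi$ has a satisfying assignment in the subalgebra $\{0,\frac1m,\dots,1\}$ for some $m$ with $O(N\log N)$ bits. Such an assignment can be guessed and checked in polynomial time.
\end{proof}

\end{document}
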